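\documentclass[acmsmall,screen,nonacm]{acmart}

\usepackage{algorithmic,amsmath,amsthm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RN}{\textnormal{RN}}
\newcommand{\ulp}{\textnormal{ulp}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sR}{{}^*\mathbb{R}}
\newcommand{\Qz}{\mathbb{Q}_0}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\Ops}{\mathcal{I}}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}
\title{Which analytic functions can be correctly rounded with a bounded number of floating-point operations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider binary floating-point algorithms built from $+$, $-$, $\times$, $\div$, $\sqrt{\ }$, the FMA, comparisons, and arbitrary precomputed constants, with an unbounded exponent range. We show that a real analytic function can be correctly rounded on some box, with a number of operations that stays bounded as the precision $p$ grows, if and only if it is given on some box by a formula made of the four arithmetic operations and square roots. For every other analytic function, such as the cube root, obtaining even $\varepsilon p$ correct bits with a bounded number of operations requires lookup tables with $2^{\Omega(p)}$ entries. For transcendental functions such as $\exp$, $\log$ and $\sin$, this remains true when any fixed finite set of correctly rounded semialgebraic instructions is added.
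\end{abstract}

\maketitle

\section{Introduction}

Some expressions can be evaluated with correct rounding by a program whose length does not depend on the precision. Graillat, Muller, and Ogita~\cite{GMO26} recently gave such programs for $ab+cd$, $a+b+cd$, $a+b+c+d$, and $abc$. Their algorithms are ``high-level'': they use floating-point operations, comparisons and a few constants, and never access the bit strings. For the cube root or the exponential, the usual methods all involve something that grows with the precision, be it a number of iterations, a polynomial degree, or a table. In this paper we determine, for analytic functions and locally in the inputs, exactly where the boundary between these two situations lies.

The difficulty is that rounding is itself a means of computation. A high-level algorithm can extract integer parts and recover its own rounding errors. It can then scale these errors up, divide by them, take their square roots, and combine them with ``magic'' constants tuned to the precision. We prove that, at bounded cost, none of this produces an analytic function that the exact operations could not already produce.

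\subsection{Notation and context}

We use binary, precision-$p$ floating-point (FP) arithmetic with an unbounded exponent range. The set of FP numbers is $\F$, the function $\RN$ rounds to nearest with ties to even, and $u=2^{-p}$. For $x\neq0$, $\ulp(x)=2^{\lfloor\log_2|x|\rfloor-p+1}$. A \emph{box} is a product of compact intervals of positive length.

\begin{definition}
A \emph{high-level algorithm} in precision $p$, over an instruction set $\Ops$, is a finite decision tree. Its operands are the inputs, arbitrary FP constants, and earlier results. Each leaf returns an operand, and each other node is
\begin{itemize}
\item an operation $y\gets\RN(\mathrm{op}(y_1,\dots,y_k))$, with $\mathrm{op}\in\Ops$;
\item a comparison of two operands, followed by a branch; or
\item a table lookup $y\gets A(y_1)$, where $A:\R\to\F$ is constant on each interval of a finite partition of $\R$.
\end{itemize}
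The \emph{cost} is the depth of the tree. The \emph{table size} is the total number of intervals in these partitions.
\end{definition}

The tree, the constants and the tables may depend on $p$ in any way. On the inputs considered, no operation may be applied outside its domain. We use four instruction sets:
\[
\Ops_1=\{+,-,\times,\mathrm{FMA}\},\qquad \Ops_2=\Ops_1\cup\{\div\},\qquad \Ops_3=\Ops_2\cup\{\sqrt{\ }\},
\]
and $\Ops_4$, which is $\Ops_3$ together with any finite set of semialgebraic functions independent of $p$ (for instance $ab+cd$, $\sqrt{a^2+b^2}$, and $\sqrt[3]{a}$).

A \emph{formula} is an expression built from variables and real constants with $+$, $-$, $\times$, $\div$, and $\sqrt{\ }$. It is \emph{regular} at a point if its denominators are nonzero and its radicands are positive there. On a given box, a function is of \emph{type 1} if it is a polynomial, of \emph{type 2} if it is a rational function, of \emph{type 3} if it is given by a regular formula, and of \emph{type 4} if it is algebraic.

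\subsection{Usual solutions and known lower bounds}

Polynomials can be evaluated exactly with the FP expansions of Priest~\cite{Priest92} and Shewchuk~\cite{She97}. For a general analytic function, the usual solution combines tables and polynomials~\cite{Muller16}. Given $c>0$, tabulating Taylor coefficients on a grid of mesh $2^{-c'p}$, with $c'>0$ small enough, gives an error $O(u)$ on a box, with table size at most $2^{cp}$ and a cost independent of $p$.

The closest lower bounds concern the square root. Mansour, Schieber, and Tiwari~\cite{MST89} showed that a computation tree with exact operations $+,-,\times,\div,\lfloor\cdot\rfloor$ and constants $0$ and $1$ needs depth $\Omega(\sqrt{\log p})$ to approximate $\sqrt x$ on $[1,2]$ within $2^{-p}$. Bshouty, Mansour, Schieber, and Tiwari~\cite{BMST97} obtained the tight bound $\Omega(\log p)$, and allowed bitwise operations. These results give an explicit rate, but they do not carry over to our setting, since in their model merely building the constant $u$ takes about $\log p$ steps. They also allow no square root instruction and no arbitrary precomputed values. Demmel, Dumitriu, and Holtz~\cite{DDH06} study which polynomials can be evaluated accurately when the rounding errors are treated as arbitrary small numbers. That model excludes the error-free transformations on which~\cite{GMO26} relies.

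\subsection{Results}

Our main result is the following lower bound.

\begin{theorem}\label{th:lower}
Let $i\in\{1,2,3,4\}$. Let $f$ be real analytic on a neighborhood of a box $B\subset\R^n$, and assume that $f$ is of type $i$ on no sub-box of $B$. For all $T$ and $\varepsilon>0$, there is $c>0$ such that the following holds for all large enough $p$. Every high-level algorithm over $\Ops_i$, of cost at most $T$, that approximates $f$ on $B\cap\F^n$ with absolute error at most $2^{-\varepsilon p}$ has table size at least $2^{cp}$.
\end{theorem}

As recalled above, tables of exponential size do suffice. The converse statement only needs classical tools.

\begin{theorem}\label{th:upper}
Let $i\in\{1,2,3\}$, and let $f$ be of type $i$ on a box. There is a sub-box on which, for all large enough $p$, $\RN(f)$ is computed by a high-level algorithm over $\Ops_i$, without tables, whose cost is bounded independently of $p$. If the polynomial, rational function or formula that defines $f$ has rational constants, this holds on its whole domain.
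\end{theorem}

Hence, with the five basic operations and the FMA, and without tables, \emph{an analytic function can be correctly rounded at bounded cost on some box if and only if it is given by a formula on some box}. A function that can be approximated on a box to $\varepsilon p$ bits at bounded cost can therefore be correctly rounded at bounded cost on a sub-box.

The components of a complex quotient and the eigenvalues of a symmetric $2\times2$ matrix are given by formulas. The cube root and the eigenvalues of a symmetric $3\times3$ matrix are not: they have degree $3$ over the rational functions, whereas the degree of a formula is a power of~$2$. The case $i=4$ shows that no finite collection of fused algebraic operators makes $\exp$, $\log$ or $\sin$ computable at bounded cost with subexponential tables.

The proof of Theorem~\ref{th:lower} has two main parts. In Section~\ref{sec:describe}, we show how to write every rounding error as an exact function of the input and of parameters between which no hidden relation remains. In Section~\ref{sec:find}, we show that these parameters can be prescribed almost exactly while barely moving the input. The output is then a formula in the input and in parameters unrelated to it, and Section~\ref{sec:proof} deduces that $f$ is a formula too. Theorem~\ref{th:upper} is proved in Section~\ref{sec:algorithm}.

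\section{Preliminary results}

\subsection{Reducing the lower bound to one infinite precision}

Until the end of Section~\ref{sec:proof}, we assume that Theorem~\ref{th:lower} fails for some $i$, $f$, $B$, $T$ and $\varepsilon$. There are then precisions $p_j\to\infty$ and algorithms of cost at most $T$, error at most $2^{-\varepsilon p_j}$, and table size at most $2^{p_j/j}$. We take their ultraproduct along a nonprincipal ultrafilter (see~\cite{Gol98}). This gives one algorithm over the hyperreal field $\sR$, with a standard finite tree and an infinite precision $p$. Put $N=2^p$. The table size is at most $N^\delta$ for every standard $\delta>0$.

From now on, integers may be nonstandard. Dimensions, degrees, orders of derivatives, and exponents such as $c$, $C$ and $\delta$ are standard. Define
\[
\ord a=\operatorname{st}\left(\frac{\log|a|}{\log N}\right)\in[-\infty,+\infty].
\]
We say that $a$ is \emph{moderate} if $\ord a<+\infty$, \emph{tame} if $\ord a\le0$, and \emph{negligible} if $\ord a<0$. We write $a\approx b$ if $a-b$ is negligible. These terms apply entrywise to vectors and matrices. The order of a standard finite sum is at most the largest order of its terms.

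The tame numbers form a convex valuation ring. Its residue field $\mathcal R$, obtained by identifying $a$ and $b$ when $a\approx b$, is real closed and contains $\R$. We write $\bar a$ for the residue of $a$, and $\overline{K'}$ for the residue field of a subfield $K'$ of $\sR$. The quotients of tame integers form a field $\Qz$, all of whose elements are tame.

We use two standard principles. By \emph{saturation}, countably many internal sets with the finite intersection property have a common point. By \emph{overspill}, an internal property of a positive integer $R$ that holds for all tame $R$ holds for some non-tame $R$, and one that holds for all non-tame $R$ holds for some tame $R$.

Call a set \emph{thin} if, for every $\delta>0$, it lies in an internal set with at most $N^\delta$ elements. Call it \emph{small} if it is a countable union of thin sets. The tame integers form a thin set, and so do the breakpoints and entries of the tables. Finite unions, finite products, and images under internal maps of thin sets are thin. Hence the closure of a small set under countably many internal operations is small. In particular, the real closure of the field that it generates is small.

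Fix a box $B'$ in the interior of $B$. If $f$ is algebraic, we use the implicit function theorem to choose $B'$ so that the graph of $f$ over $B'$ is
\begin{equation}\label{eq:graph}
\{(x,y)\in B'\times[y_0,y_1] : P_f(x,y)=0\}
\end{equation}
for a real polynomial $P_f$. Let $K$ be the smallest real closed subfield of $\sR$ that is closed under $\ulp$ and $\lfloor\cdot\rfloor$ and contains $N$, the tame integers, the constants of the algorithm, the breakpoints and entries of its tables, and the finitely many real parameters of $\Ops_i$ and of~\eqref{eq:graph}. The field $K$ is small. This is the only use we make of the bound on the table size.

\subsection{Generic points}

Let $\|P\|$ be the largest absolute value of a coefficient of the polynomial $P$. A tame vector $w$ is \emph{generic} over a subfield $K'$ if $P(w)/\|P\|$ has order $0$ for every nonzero polynomial $P$ over $K'$. Equivalently, the entries of $\bar w$ are algebraically independent over $\overline{K'}$. The residue field of $K'(w)$ is then $\overline{K'}(\bar w)$, and every $w'\approx w$ is also generic.

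\begin{lemma}\label{lem:exist}
Let $K'$ be a small field. Let $\varphi$ be a real analytic map, defined near a box $B_0$, whose image of $B_0$ lies in no algebraic hypersurface. Then $\varphi(x)$ is generic over $K'$ for some $x\in{}^*B_0$.
\end{lemma}

\begin{proof}
The functions $P\circ\varphi$, with $P$ real, $\deg P\le D$ and $\|P\|=1$, form a compact family of nonzero analytic functions. Near each pair $(P,x)$, some directional derivative of some order is bounded away from $0$. The one-dimensional sublevel set estimate~\cite{CCW99} and compactness give $C,\alpha>0$ such that
\[
\operatorname{vol}\{x\in B_0:|P(\varphi(x))|\le t\|P\|\}\le Ct^\alpha
\]
for all $t>0$ and all nonzero $P$ of degree at most $D$.

Write $K'$ as an increasing union of thin sets $S_m$. Given $m$, $D$ and a rational $\delta>0$, enclose $S_m$ in an internal set with at most $N^{\delta'}$ elements. Exclude the points $x$ at which $|P(\varphi(x))|\le N^{-\delta}\|P\|$ for some nonzero $P$ of degree at most $D$ with coefficients in that set. For $\delta'$ small enough, the excluded set has negligible volume. By saturation, some $x$ avoids all these countably many internal sets.
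\end{proof}

For the facts on semialgebraic sets used below, see~\cite{BCR98}.

\begin{lemma}\label{lem:generic}
Let $w$ be generic over $K$, and let $h$ be a $K$-semialgebraic function defined at $w$.
\begin{enumerate}
\item[(a)] A $K$-semialgebraic set that contains $w$ contains every $w'\approx w$. It also contains a ball centered at $w$ of radius $1/R$, with $R$ tame. On some such ball, $h$ is smooth.
\item[(b)] If $h(w)\neq0$, then $h(w)/\kappa$ has order $0$ for some positive $\kappa\in K$.
\item[(c)] For $w'\approx w$, we have $\ord h(w')=\ord h(w)$, and every partial derivative of $h$ at $w'$ has order at most $\ord h(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a nonzero $P$ over $K$, we have $P(w')/\|P\|\approx P(w)/\|P\|$, which is not negligible. So $P(w')$ and $P(w)$ have the same nonzero sign. The ball comes from overspill. The last claim follows because $h$ is smooth outside a hypersurface defined over $K$.

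(b) There is a nontrivial relation $\sum_jP_j(w)h(w)^j=0$ with the $P_j$ over $K$. Two nonzero terms, of indices $j<k$, have the same size up to a standard factor. Take $\kappa=(\|P_j\|/\|P_k\|)^{1/(k-j)}$.

(c) The first claim follows from (a), applied to the comparisons of $|h|$ with $N^a$ for rational $a$. It then suffices to bound a first derivative $\partial h$ at $w$. If $h(w)=0$, then $h$ vanishes near $w$ by (a). Otherwise, suppose that $|\partial h|\ge N^c|h|$ at $w$, with $c>0$ rational. By (a) and (b), this inequality and $\kappa/N\le|h|\le\kappa N$ hold at all $w'\approx w$. Along a segment of length $N^{-c/2}$, $\log|h|$ then varies by at least $N^{c/2}$ and by at most $2\log N$, which is impossible.
\end{proof}

Using Lemma~\ref{lem:exist}, we now fix:
\begin{itemize}
\item a point $x\in{}^*B'$ generic over $K$, such that $(x,f(x))$ is generic over $K$ if $f$ is not algebraic;
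\item a sequence $\omega_1,\omega_2,\ldots$ in ${}^*[0,1]$, every finite part of which is generic over $K(x,f(x))$.
\end{itemize}

For $i=1,2,3$, a function is \emph{admissible} at a generic point $w$ if it is, respectively, a polynomial, a rational function, or a formula regular at $w$, with constants in $K$. For $i=4$, every $K$-semialgebraic function defined at $w$ is admissible. Admissible functions are closed under sums, products and partial derivatives. They remain admissible when some variables are replaced by elements of $K$ close enough to the corresponding entries of $w$.

\subsection{Polynomial sequences of matrices}

In what follows, a \emph{group} is $G=\exp\fg$, where $\fg$ is a Lie algebra of strictly upper triangular matrices over $\sR$ that has a basis with entries in $\Qz$. The \emph{coordinates} of $g\in G$ are those of $\log g$ in such a basis. The exponential, the logarithm and the group law are polynomial maps over $\Qz$. We write $\Gamma_G$, or just $\Gamma$, for the subgroup of integer matrices in $G$. The simplest example is the additive group $\sR$, seen as $2\times2$ matrices. There, choosing an element of $g\Gamma$ means subtracting an integer from~$g$.

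A \emph{character} is a linear form $\eta$ on $\fg$, defined over $\Qz$, that vanishes on $[\fg,\fg]$. We write $\eta(g)$ for $\eta(\log g)$, so that $\eta(gg')=\eta(g)+\eta(g')$. The \emph{height} of $\eta$ is the largest numerator or denominator of its values on the basis, in absolute value.

A map $q:\sR\to G$ is \emph{polynomial} if $\log q$ is a polynomial. Let $\langle a\rangle$ be the distance from $a$ to the nearest integer. For a positive integer $L$, we call $q$ \emph{$L$-irrational} if, for every nonzero character $\eta$, the polynomial $\eta(q(t))=\sum_ka_kt^k$ has a coefficient $a_k$, with $k\ge1$, such that $L^k\langle a_k\rangle$ is not tame.

We rely on the following theorem of Green and Tao~\cite[Theorem 2.9]{GT12}, stated in their terminology.

\begin{theorem}[Green and Tao]\label{th:GT}
Let $0<\delta<1/2$. Let $G/\Gamma$ be a real nilmanifold of dimension $m$, with a filtration of degree $d$ and an adapted $1/\delta$-rational Mal'cev basis, and let $q$ be a polynomial sequence for this filtration. If $(q(t)\Gamma)_{1\le t\le L}$ is not $\delta$-equidistributed, there is a nontrivial horizontal character $\eta$ of modulus at most $\delta^{-C}$ such that $\eta(q(t))=\sum_k\alpha_k\binom tk$ with $L^k\langle\alpha_k\rangle\le\delta^{-C}$ for all $k\geq1$. Here $C$ depends only on $m$ and $d$.
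\end{theorem}

We only need this consequence.

\begin{lemma}\label{lem:dense}
If $q$ is $L$-irrational and $y\in G$ is tame, there is an integer $t\in[1,L]$ such that $q(t)\Gamma$ contains some $y'\approx y$.
\end{lemma}

\begin{proof}
Let $D\ge1$ bound the degree of $\log q$. Then $q$ is a polynomial sequence for the filtration whose $k$-th term is the $\lceil k/D\rceil$-th term of the lower central series of $G$. By~\cite[Proposition A.10]{GT12}, applied inside the full unitriangular group, there is an adapted Mal'cev basis that is $Q$-rational for a tame $Q$. Near $y$, the associated metric and the distance in coordinates agree up to tame factors~\cite[Appendix A]{GT12}.

If the lemma fails, then by overspill the sequence $q(t)\Gamma$ avoids a ball of radius $1/R$ around $y\Gamma$, with $R$ tame. Testing against a bump function shows that it is not $(1/R')$-equidistributed for some tame $R'\ge Q$. Theorem~\ref{th:GT}, transferred to $\sR$, gives a nonzero character $\eta$ with all $L^k\langle\alpha_k\rangle$ tame. The coefficient of $t^k$ in $D!\,\eta(q(t))$ is a combination of the $\alpha_m$, $m\ge k$, with standard integer coefficients. So the character $D!\,\eta$ contradicts irrationality.
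\end{proof}

The next lemma finds an arithmetic progression along which $q$ moves smoothly modulo $\Gamma$, with enough freedom to explore every direction. Its proof adapts the factorization argument of~\cite{GT12,GT10}.

\begin{lemma}\label{lem:sweep}
Let $q$ be $L$-irrational, with $q(0)=I$ and $L$ not tame. There are finitely many subspaces $\fh_1,\fh_2,\ldots$ of $\fg$, defined over $\Qz$ and with sum $\fg$, that have the following property. For all tame $\xi_k\in\fh_k$, there are an integer $d\ge1$, a moderate non-tame $M>0$ with $dM\le L$, and a $\fg$-valued polynomial $e$ with negligible coefficients and $e(0)=0$, such that
\[
\exp\Bigl(\sum_k\xi_k(s/M)^k+e(s/M)\Bigr)\in q(ds)\Gamma\qquad\text{for every integer }s.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: factorization.} Consider finite-dimensional Lie subalgebras $\fh=\bigoplus_{k\ge1}\fh_ks^k$ of $\fg[s]$ defined over $\Qz$, together with factorizations $q=\sigma q'\gamma$ into polynomial maps equal to $I$ at $0$, such that
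\begin{itemize}
\item the polynomial $\log\sigma(L\tau)$ in $\tau$ has tame coefficients;
\item $\log q'(s)=\sum_kA_ks^k$ belongs to $\fh$;
\item the coefficients of $\log\gamma$ are integer matrices divided by a tame integer.
\end{itemize}
One example is $\sigma=\gamma=I$, with the filtration used in Lemma~\ref{lem:dense}. Choose one with $\dim\fh$ minimal.

We regard $H=\exp\fh$ as a group through the block-diagonal embedding $y\mapsto\operatorname{diag}(y(1),\dots,y(D))$, where $D$ bounds the degrees of the matrix polynomials $y\in H$. Since $y(0)=I$, interpolation shows that every $y\in\Gamma_H$ satisfies $y(s)\in\Gamma$ for all integers $s$. Since $[\fh,\fh]$ is graded, every character of $H$ is a sum of characters that are each supported in one degree.

Let $\theta$ be a nonzero character supported in degree $k$. We claim that $L^k\langle\theta(A_ks^k)\rangle$ is not tame. Otherwise $\theta(A_ks^k)=m+b/L^k$, with $m$ an integer and $b$ tame. Choose $Z\in\fh_k$ over $\Qz$ with $\theta(Zs^k)=1$. The logarithm of
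\[
\exp\bigl(-b(s/L)^kZ\bigr)\,q'(s)\,\exp(-ms^kZ)
\]
lies in the graded subalgebra $\ker\theta$. The two factors that we removed can be absorbed into $\sigma$ and $\gamma$, which contradicts minimality.

\emph{Step 2: the sum of the $\fh_k$ is $\fg$.} This sum is a subalgebra of the nilpotent algebra $\fg$. If it were proper, a nonzero character $\eta$ of $G$ would vanish on it. Then $\eta(q)=\eta(\sigma)+\eta(\gamma)$, and a tame multiple of $\eta$ would contradict the irrationality of $q$.

\emph{Step 3: choice of the progression.} Take a tame integer $Q\ge1$ such that $\gamma(Qt)\in\Gamma$ for all integers $t$. Define a polynomial map $J:\sR\to H$ by
\[
J(t)=\bigl(s\mapsto q'(Qts)\bigr)=\exp\Bigl(\sum_kQ^kt^kA_ks^k\Bigr).
\]
By Step 1, $J$ is $L$-irrational. So, for every tame $R$, each nonzero character of height at most $R$ gives a coefficient with $L^k\langle a_k\rangle\ge R$. By overspill, this holds for a non-tame $R$. Hence $J$ is still $L'$-irrational for $L'=\lfloor LN^{-c}\rfloor$, if $c>0$ is small enough.

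By Lemma~\ref{lem:dense} and overspill, there is a non-tame $R'$ such that every element of $H$ with coordinates bounded by $R'$ is within $1/R'$ of $J(t)\Gamma_H$ for some integer $t\in[1,L']$. Choose $M=N^{c'}$, with $c'>0$ so small that $M^D/R'$ and $QML'/L$ are negligible. Approximate the element $\exp(\sum_k\xi_kM^{-k}s^k)$ in this way, and put $d=Qt$. We obtain negligible $e_k$ such that, for all integers $s$,
\[
\exp\Bigl(\sum_k(\xi_k+e_k)(s/M)^k\Bigr)\in q'(ds)\Gamma.
\]
Multiply on the left by $\sigma(ds)$. The right-hand side becomes $q(ds)\Gamma$. Since $dM/L$ is negligible, $\log\sigma(ds)$ is a polynomial in $s/M$ with negligible coefficients, so the left-hand side has the required form.
\end{proof}

\section{Describing the rounding errors}\label{sec:describe}

We arrange the parameters that describe the rounding errors in levels. Level $0$ is the input. Each later level consists of ``fractional parts'' of functions of the earlier ones.

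\begin{definition}
A \emph{tower} of height $\ell\ge0$ consists of
\begin{itemize}
\item groups $G_1,\dots,G_\ell$;
\item a \emph{center} $w=(w_0,\dots,w_\ell)$, where $w_0=x$, $w_j\in G_j$, and the coordinates of $w_1,\dots,w_\ell$, in suitable bases, are distinct terms of the sequence $(\omega_m)$;
\item maps $g_j(W_0,\dots,W_{j-1})$ with values in $G_j$, whose coordinates are admissible and moderate at the center.
\end{itemize}
A \emph{solution} is a point $w'\approx w$ such that $w'_j\in g_j(w'_0,\dots,w'_{j-1})\Gamma_{G_j}$ for $1\le j\le\ell$.
\end{definition}

The center is generic over $K$. When we call a function admissible, moderate or tame, we mean at the center.

\begin{definition}
For $j\ge1$, an admissible function $h(W_0,\dots,W_j)$ is \emph{$j$-flat} if, for some $k\ge1$, all its $k$-th partial derivatives with respect to the coordinates of $W_j$ are tame. A function $h(W_0)$ is \emph{$0$-flat} if its first derivatives are tame. A tower is \emph{free} if, for every $j$ and every nonzero character $\eta$ of $G_j$, the function $\eta(g_j)$ is not $(j-1)$-flat.
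\end{definition}

An \emph{extension} of a tower is a tower of at least the same height, with groups $G'_j$ and maps $g'_j$, such that the following holds for $j\le\ell$. Taking an upper left block defines a surjection $\pi:G'_j\to G_j$, these surjections send center to center, and $\pi\circ g'_j=g_j\circ\pi$. Solutions then project to solutions, and we regard functions on the old tower as functions on the new one.

In coordinates, $\pi$ is a linear surjection over $\Qz$, so it does not affect flatness. New coordinates of a center are always taken among the $\omega_m$ not used so far. Therefore, if we replace the first $j$ levels of a free tower by a free extension of height $j$, and keep the higher levels, the result is a free tower.

\begin{theorem}\label{th:reduce}
Let $h$ be a moderate admissible function on a free tower. There are a free extension and a tame admissible function $r$ on it such that $h-r$ is an integer at every solution.
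\end{theorem}

\begin{proof}
We prove the following two statements for all free towers of height $j$.
\begin{itemize}
\item[$(A_j)$] If $h$ is moderate, admissible and $j$-flat, the conclusion holds with an extension of height $j$.
\item[$(B_j)$] Let $j\geq1$, let $\pi:\tilde G\to G_j$ be a surjection given by an upper left block, and let $\tilde g(W_0,\dots,W_{j-1})\in\tilde G$ be moderate and admissible, with $\pi(\tilde g)=g_j$. There are a free extension of height $j$ and a tame admissible map $\tilde r$ with values in $\tilde G$, such that $\pi(\tilde r)=W_j$, and $\tilde r\in\tilde g\Gamma_{\tilde G}$ at every solution.
\end{itemize}
The theorem follows by adding a trivial level $\ell+1$ and applying $(B_{\ell+1})$ to $\tilde g=\left(\begin{smallmatrix}1&h\\0&1\end{smallmatrix}\right)$.

\emph{Step 1: $(A_0)$ holds.} By Lemma~\ref{lem:generic}(a), the gradient of $h$ has a tame bound on a ball around $x$ of radius $1/R$, with $R$ tame. Choose $x^*\in\Qz^n$ in this ball. Then $\lfloor h(x^*)\rfloor\in K$, and we take $r=h-\lfloor h(x^*)\rfloor$.

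\emph{Step 2: $(A_{j-1})$ implies $(B_j)$.} We use induction on $\dim\tilde G$. Suppose first that $\eta(\tilde g)$ is $(j-1)$-flat for no nonzero character $\eta$ of $\tilde G$. Replace $G_j$ and $g_j$ by $\tilde G$ and $\tilde g$, and complete the center with new coordinates. This tower is free, and we take its last variable as $\tilde r$.

Otherwise, let $\eta\ne0$ be such that $h=\eta(\tilde g)$ is $(j-1)$-flat. Since the tower is free, $\eta$ does not factor through $\pi$. So the Lie algebra of $\ker\pi$ contains a matrix $Z$ over $\Qz$ with $\eta(Z)\neq0$. After scaling $Z$ and $\eta$, we may assume that $\eta(Z)=1$ and that $\exp(mZ)$ is an integer matrix for every integer $m$. Apply $(A_{j-1})$ to the first $j-1$ levels. This gives a tame admissible $r$ such that $h-r$ is an integer at every solution. Put
\[
g'=\exp(-rZ)\,\tilde g\,\exp\bigl((r-h)Z\bigr).
\]
Then $g'$ is moderate and admissible, $\pi(g')=g_j$, and $\eta(g')=0$. The group $G'=\ker\eta$ has smaller dimension than $\tilde G$, and it still maps onto $G_j$ because $\exp Z\in\ker\pi$. The induction hypothesis gives a free extension and a map $r'$ for $(G',g')$. We take $\tilde r=\exp(rZ)\,r'$. At a solution,
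\[
\tilde r\in\exp(rZ)\,g'\,\Gamma_{G'}=\tilde g\exp\bigl((r-h)Z\bigr)\Gamma_{G'}\subset\tilde g\,\Gamma_{\tilde G}.
\]

\emph{Step 3: $(B_j)$ implies $(A_j)$.} This step follows the idea of Bergelson and Leibman~\cite{BL07} that a polynomial in fractional parts can be read from a larger unipotent matrix. Suppose that the $k$-th derivatives of $h$ in $W_j$ are tame. By Lemma~\ref{lem:generic}, on a ball around $w$ of radius $1/R$ with $R$ tame, they have a tame bound and the lower derivatives have a moderate bound. Choose $w^*\in G_j$ with coordinates in $\Qz$ such that $(w_0,\dots,w_{j-1},w^*)$ is in this ball. Let $P$ be the Taylor polynomial of $h$, of degree $k-1$, in the coordinates of $W_j$ at $w^*$. Its coefficients are moderate admissible functions of $W_0,\dots,W_{j-1}$, and $h-P$ is tame.

The function $P$ is also a polynomial, of degree at most some $D\geq1$, in the matrix entries of $W_j$. Let $\rho(g)=(I\otimes g)^{\otimes D}$, and let $v$ be the $D$-th tensor power of the vector obtained by stacking the columns of $I$. The homomorphism $\rho$ preserves unitriangular matrices and integer matrices. Since the diagonal entries of $g$ equal $1$, the vector $\rho(g)v$ lists all monomials of degree at most $D$ in the entries of $g$. Hence
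\[
P=\lambda\,\rho(W_j)\,v
\]
for a moderate admissible row vector $\lambda(W_0,\dots,W_{j-1})$. Let $\tilde G$ be the group of the matrices
\[
(g;\mu)=\begin{pmatrix}g&0&0\\0&1&\mu\\0&0&\rho(g)\end{pmatrix},
\qquad\text{with}\qquad (g;\mu)(\gamma;m)=\bigl(g\gamma;\,m+\mu\rho(\gamma)\bigr),
\]
where $g\in G_j$ and $\mu$ is any row vector. Apply $(B_j)$ to $\tilde g=(g_j;\lambda\rho(g_j))$, and write $\tilde r=(W_j;\mu)$. At a solution, $\tilde r=\tilde g\cdot(\gamma;m)$, where $\gamma$ and $m$ have integer entries. Thus $W_j=g_j\gamma$ and $\mu=m+\lambda\rho(W_j)$, so that $P-\mu v=-mv$ is an integer. We take $r=\mu v+(h-P)$.
\end{proof}

\section{Finding an input with prescribed rounding errors}\label{sec:find}

Theorem~\ref{th:reduce} is only useful if solutions exist. We construct one level by level, each time passing to a shorter arithmetic progression inside the previous one. On each progression we replace a smooth function by a Taylor polynomial before using Theorem~\ref{th:GT}, as Frantzikinakis does for Hardy field sequences~\cite{Fra09}. Lemma~\ref{lem:sweep} is what allows us to iterate.

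\begin{theorem}\label{th:solve}
Every free tower has a solution.
\end{theorem}

\begin{proof}
Let $C\ge0$ bound the orders of the coordinates of all the $g_j$ at the center. A \emph{path at level $j$} consists of a moderate non-tame $M>0$ and an internal smooth map $\zeta$, defined at least for all negligible $\tau$, such that:
\begin{enumerate}
\item[(P1)] for negligible $\tau$, $\zeta(\tau)\approx(w_0,\dots,w_j)$ and all derivatives of $\zeta$ at $\tau$ are tame;
\item[(P2)] if $t$ is an integer and $t/M$ is negligible, then $\zeta(t/M)$ is a solution of the first $j$ levels;
\item[(P3)] if $j<\ell$ and $\eta$ is a nonzero character of $G_{j+1}$, then the Taylor series $\sum_k\phi_k\tau^k$ of $\eta(g_{j+1}(\zeta(\tau)))$ at $0$ has a non-tame coefficient $\phi_k$, with $k\ge1$, such that $|\phi_k|\le M^k/2$.
\end{enumerate}
It suffices to build a path at level $\ell$, since $\zeta(0)$ is then a solution.

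At level $0$, take $M=N^{C+1}$ and $\zeta(\tau)=x+\tau\xi$, with $\xi$ generic over the real closure of $K(x)$. Only (P3) needs checking. By freeness, the gradient of $\eta(g_1)$ at $x$ is not tame. By genericity, neither is its scalar product $\phi_1$ with $\xi$. Moreover $\ord\phi_1\le C$, by Lemma~\ref{lem:generic}(c).

Assume now that $(M,\zeta)$ is a path at level $j<\ell$. Write $G=G_{j+1}$ and $g=g_{j+1}$.

\emph{Step 1: polynomial approximation.} By saturation, (P3) holds uniformly: there is a standard $k_1$ such that every nonzero character has some $k\in[1,k_1]$ with
\begin{equation}\label{eq:uniform}
N^{1/k_1}\le|\phi_k|\le M^k/2.
\end{equation}
Indeed, the nonzero rational forms of height at most $N^{1/k_1}$ that vanish on $[\fg,\fg]$ and have no such $k$ form a decreasing sequence of internal sets. Its intersection is empty by (P3), so one of these sets is empty.

Choose $0<\nu<\min(1/k_1^2,\ord M)$ and put $L=\lfloor MN^{-\nu}\rfloor$, which is not tame. Let $\log q(t)$ be the Taylor polynomial at $0$, of degree $D\ge k_1$, of $\log g(\zeta(t/M))$. The coefficient of $t^k$ in $\eta(q(t))$ is $\phi_k/M^k$. For $k$ as in~\eqref{eq:uniform}, the order of $L^k\langle\phi_k/M^k\rangle$ is at least $1/k_1-k\nu>0$. Hence $q$ is $L$-irrational.

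Put $E(t)=g(\zeta(t/M))\,q(t)^{-1}$ for $|t|\le2L$, and differentiate with respect to $t/L$. By (P1) and Lemma~\ref{lem:generic}(c), the $m$-th derivatives of $\log g(\zeta(t/M))$ and of $\log q(t)$ have order at most $C-\nu m$. By Taylor's formula, that of their difference has order at most $C-\nu\max(m,D+1)$. The entries of $\exp(X)\exp(-Y)-I$ are fixed polynomials in the entries of $X$ and $X-Y$, and each of their monomials contains an entry of $X-Y$. So the $m$-th derivative of $E-I$ has order at most $C'-\nu\max(m,D+1)$, where $C'$ depends on neither $m$ nor $D$. We choose $D\ge2C'/\nu$, and obtain
\begin{equation}\label{eq:E}
\ord\bigl(L^m(E-I)^{(m)}(t)\bigr)\le-\tfrac\nu2\max(m,1)\qquad(m\ge0,\ |t|\le2L).
\end{equation}

\emph{Step 2: the new path.} By Lemma~\ref{lem:dense}, there are an integer $t_0\in[1,L]$ and $\gamma_0\in\Gamma$ such that $y=q(t_0)\gamma_0\approx w_{j+1}$. Put
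\[
\tilde q(t)=y^{-1}q(t_0+t)\gamma_0,\qquad b=\bigl(\zeta(t_0/M),\,E(t_0)y\bigr)\approx(w_0,\dots,w_{j+1}).
\]
Then $\tilde q(0)=I$. The coefficients $a_k$ of $\eta(q)$ and $\tilde a_k$ of $\eta(\tilde q)$ satisfy $a_k=\sum_{m\ge k}\binom mk(-t_0)^{m-k}\tilde a_m$ for $k\ge1$. Hence $L^k\langle a_k\rangle\le\sum_{m\geq k}\binom mkL^m\langle\tilde a_m\rangle$, and $\tilde q$ is $L$-irrational.

Apply Lemma~\ref{lem:sweep} to $\tilde q$. Let $K'$ be the real closure of $K(b)$, and choose $\xi=(\xi_k)\in\bigoplus_k\fh_k$ with coordinates generic over $K'$. Let $d$, $M'$ and $e$ be given by the lemma. Write $\xi(\tau)=\sum_k\xi_k\tau^k$ and $t(\tau)=t_0+dM'\tau$, and define
\[
\zeta_+(\tau)=\Bigl(\zeta\bigl(t(\tau)/M\bigr),\ E(t(\tau))\,y\exp\bigl(\xi(\tau)+e(\tau)\bigr)\Bigr).
\]
We show that $(M',\zeta_+)$ is a path at level $j+1$. Property (P1) follows from~\eqref{eq:E} and $dM'\le L$. If $s$ is an integer and $\tau=s/M'$ is negligible, then $t=t_0+ds$ is an integer and $t/M$ is negligible. The last component of $\zeta_+(\tau)$ lies in
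\[
E(t)\,y\,\tilde q(ds)\,\Gamma=E(t)\,q(t)\,\Gamma=g(\zeta(t/M))\,\Gamma.
\]
This proves (P2).

For (P3), let $h=\eta(g_{j+2})$, where $\eta$ is a nonzero character of $G_{j+2}$, and let $\phi=\sum_k\phi_k\tau^k$ be the Taylor series of $h(\zeta_+(\tau))$. All the $\phi_k$ have order at most $C$, and $M'$ is not tame. It therefore suffices to show that infinitely many $\phi_k$ are not tame.

\emph{Step 3: removing the small terms.} Call a formal series \emph{slow} if it has no constant term and, for some $c>0$, its $m$-th coefficient has order at most $-cm$ for all $m$. Slow series are closed under sums, products, and multiplication by polynomials with tame coefficients.

For $X\in\fg$, let $\Psi(X)$ be the coordinate vector of $E(t_0)y\exp X$ minus that of $E(t_0)y$. The map $\Psi$ and its inverse are polynomial, have tame coefficients in $K'$, and vanish at $0$. By (P1), \eqref{eq:E}, and $dM'\le L$, the Taylor series of $\zeta_+$ in coordinates is
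\[
b+\bigl(z(\tau),\ \Psi(\xi(\tau))+\tilde z(\tau)\bigr),
\]
where all entries of $z$ and $\tilde z$ are slow, with a common constant $c$.

Let $h_{\alpha\beta}\in K'$ be the Taylor coefficients of $h$ at $b$, where $\beta$ refers to $W_{j+1}$ and $\alpha$ to the other variables. Put $\Lambda_m=\max_{|\beta|=m}\ord h_{0\beta}$. By Lemma~\ref{lem:generic}(c), the sequence $(\Lambda_m)$ is nonincreasing, $\Lambda_0\le C$, and $\ord h_{\alpha\beta}\le\Lambda_{|\beta|}$. Since $h$ is not $(j+1)$-flat, $\Lambda_m>0$ for all $m$. Let $\Lambda\ge0$ be the limit of this sequence, and put
\[
\phi^0(\tau)=\sum_\beta h_{0\beta}\,\Psi(\xi(\tau))^\beta.
\]
Let $\Delta\geq1$ bound the degree of $\Psi(\xi(\tau))$. The coefficient of $\tau^k$ in $\phi-\phi^0$ is a finite sum of terms in which the slow factors contribute some degree $m\ge1$, and the factors $\Psi(\xi(\tau))$ contribute degree $k-m$. Such a term has $|\beta|\ge(k-m)/\Delta$, and its order is at most $\Lambda_{|\beta|}-cm$.
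\begin{itemize}
\item If $m>1+C/c$, this is less than $-c\le\Lambda-c$.
\item If $m\le1+C/c$ and $k$ is large, then $\Lambda_{|\beta|}\le\Lambda+c/2$, so the order is at most $\Lambda-c/2$.
\end{itemize}
Therefore
\begin{equation}\label{eq:small}
\ord(\phi_k-\phi^0_k)\le\Lambda-c/2\qquad\text{for all large }k.
\end{equation}

\emph{Step 4: the main term.} Consider the formal series
\[
F(\Xi)=\sum_\beta h_{0\beta}\,\Psi(\Xi_1+\Xi_2+\cdots)^\beta,\qquad \Xi=(\Xi_k)\in\bigoplus_k\fh_k.
\]
Give weight $k$ to the coordinates of $\Xi_k$, and let $F_k$ be the part of $F$ of weight $k$. Then $\phi^0_k=F_k(\xi)$. Since $F_k$ is a polynomial over $K'$ and $\xi$ is generic, $\ord\phi^0_k=\ord\|F_k\|$.

The sum map $\bigoplus_k\fh_k\to\fg$ is onto, so it has a linear section over $\Qz$. Composing this section with $\Psi^{-1}$ gives a polynomial map $\Theta$, of some degree $\Delta'$, with tame coefficients and $\Theta(0)=0$, such that
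\[
F(\Theta(Y))=\sum_\beta h_{0\beta}Y^\beta.
\]
So each $h_{0\beta}$ with $|\beta|=m$ is a finite combination, with tame multipliers, of coefficients of $F$ of degree at least $m/\Delta'$. The weight of a monomial is at least its degree. Hence, for every $m$, there is $k\ge m/\Delta'$ with $\ord\phi^0_k\ge\Lambda_m\ge\Lambda$. For large $m$, \eqref{eq:small} gives $\ord\phi_k\ge\Lambda_m>0$. This proves (P3).
\end{proof}

\section{Proof of the lower bound}\label{sec:proof}

We can now prove Theorem~\ref{th:lower}.

\begin{proof}
\emph{Step 1: following the algorithm.} For every solution $w'$ of a tower, $\RN(w'_0)$ is a valid input, because $w'_0\approx x$ and $B'$ is interior to $B$. We go through the algorithm while maintaining a free tower with the following property: for all solutions $w'$, the run on $\RN(w'_0)$ reaches the same node, and each available operand equals $V(w')$ for a fixed admissible function $V$. We start from the tower of height $0$, and treat the rounding of the $n$ coordinates of $W_0$ as $n$ initial operations.

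By Lemma~\ref{lem:generic}(a), a comparison has the same outcome at all $w'\approx w$. Likewise, the argument of a lookup stays in one interval of the partition, since the breakpoints belong to $K$. The result of the lookup is then a constant in $K$.

Consider an operation, and let $\varphi$ be its exact result, as a function on the tower. By Theorem~\ref{th:solve}, the operation is actually executed at some solution. So $\varphi$ is defined there, and hence at $w$ by Lemma~\ref{lem:generic}(a). If $\varphi(w)=0$, the result is $0$ at every solution. Otherwise $\varphi$ is admissible, and we put $U=\ulp(\varphi(w))$. With $\kappa$ as in Lemma~\ref{lem:generic}(b), $U/\ulp(\kappa)$ is a power of $2$ of order $0$. It belongs to $\Qz$, so $U\in K$. It follows that at all $w'\approx w$,
\[
2^{p-1}U\le|\varphi|<2^pU\qquad\text{and}\qquad\RN(\varphi)=U\lfloor\varphi/U\rceil,
\]
where $\lfloor\cdot\rceil$ rounds to the nearest integer, with ties to even.

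Apply Theorem~\ref{th:reduce} to the moderate function $\varphi/(2U)$. After a free extension, we have a tame admissible $r$ such that $\varphi/U-2r$ is an even integer at every solution. The integer $m=\lfloor2r(w)\rceil$ is tame, so it belongs to $K$, and $\lfloor2r(w')\rceil=m$ for all $w'\approx w$. Therefore, at every solution,
\[
\RN(\varphi)=\varphi+U(m-2r),
\]
and the right-hand side is admissible.

At the leaf, the output is $V(w')$ for an admissible $V$. Take a solution $w'$, which exists by Theorem~\ref{th:solve}. The error is at most $N^{-\varepsilon}$ and $f$ is Lipschitz on $B$, so $V(w')\approx f(x)$. By Lemma~\ref{lem:generic}(c), $V$ and its gradient are tame at all points $\approx w$. We conclude that
\begin{equation}\label{eq:final}
V(w)\approx f(x).
\end{equation}

\emph{Step 2: $f$ is algebraic.} Write $w=(x,\omega)$ in coordinates, and let $\bar f$ be the residue of $f(x)$. The number $V(w)$ is algebraic over $K(w)$. The residue degree of a finite extension of valued fields is at most its degree, so~\eqref{eq:final} shows that $\bar f$ is algebraic over $\overline K(\bar x,\bar\omega)$. The entries of $\bar\omega$ are algebraically independent over $\overline K(\bar x,\bar f)$. Hence $\bar f$ is algebraic over $\overline K(\bar x)$, and $(x,f(x))$ is not generic over $K$. By the choice of $x$, the function $f$ is algebraic. For $i=4$, this is the desired contradiction.

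\emph{Step 3: $f$ is of type $i$ on a sub-box.} Assume $i\le3$.
\begin{itemize}
\item If $i=1$, then $V$ is a polynomial with a tame value at a generic point. Its coefficients are therefore tame, and $\bar f\in\overline K[\bar w]$.
\item If $i=2$, then $\bar f\in\overline K(\bar w)$.
\item If $i=3$, then $V(w)$ is reached from $K(w)$ by a chain of extensions of degree at most $2$. So $\bar f$ is reached from $\overline K(\bar w)$ by such a chain inside $\mathcal R$. Each proper step adjoins the square root of a positive element.
\end{itemize}
In all cases, $\bar f=\Phi(\bar x,a)$, where $a$ is a tuple of constants in $\overline K(\bar\omega)$, and $\Phi(\cdot,a)$ is an expression of type $i$ that is regular at $\bar x$.

Taking residues preserves equalities and weak inequalities, so $(\bar x,\bar f)$ belongs to the set~\eqref{eq:graph} interpreted in $\mathcal R$. Let $S_a$ be the set of $X\in\mathcal R^n$ at which $\Phi(\cdot,a)$ is regular and $(X,\Phi(X,a))$ belongs to~\eqref{eq:graph}. This set is semialgebraic over $\overline K(\bar\omega)$. It contains $\bar x$, whose entries are algebraically independent over that field, so it has nonempty interior.

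The existence of a tuple $a$ for which $S_a$ has nonempty interior is a first-order statement with real parameters. By the Tarski--Seidenberg principle, it also holds over $\R$. Thus $f$ is of type $i$ on a sub-box of $B$, contrary to our assumption.
\end{proof}

\section{An algorithm for formulas}\label{sec:algorithm}

We return to ordinary FP arithmetic, and prove Theorem~\ref{th:upper}. We make no attempt to reach operation counts as low as those of~\cite{GMO26}. The following lemma combines exact expansions~\cite{Priest92,She97} with the usual multiplication by a conjugate.

\begin{lemma}\label{lem:accurate}
Let $\Phi$ be a formula with rational constants. For large $p$, $\Phi$ can be evaluated at every FP point of its domain with relative error $O(u)$, at bounded cost and without tables. In particular, its sign is obtained exactly. The set $\Ops_3$ always suffices, $\Ops_2$ suffices if $\Phi$ has no square root, and $\Ops_1$ suffices if $\Phi$ is a polynomial.
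\end{lemma}

\begin{proof}
The product of two FP numbers is the exact sum of $\RN(ab)$ and $\RN(ab-\RN(ab))$. Repeating this, we write the value of an integer polynomial as a sum of a bounded number of FP numbers. After sorting by magnitude, Priest's doubly compensated summation gives this sum with relative error at most $2u$, provided that there are at most $2^{p-3}$ terms~\cite{Priest92}. For rational coefficients, we finish by multiplying by a rounded constant.

In general, we branch on the signs of the denominators and use $\sqrt{A/A'}=\sqrt{AA'}/|A'|$. This reduces the problem to evaluating integer polynomials in the inputs and in radicals $\rho_1,\dots,\rho_k$, where each $\rho_j^2$ is an integer polynomial in the inputs and the earlier radicals. We use induction on $k$. Write the polynomial as $a+b\rho_k$, where $a$ and $b$ do not involve $\rho_k$. If $ab\ge0$, there is no cancellation, and we evaluate it directly. If $ab<0$, we use
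\[
a+b\rho_k=\frac{a^2-b^2\rho_k^2}{a-b\rho_k}.
\]
The numerator is covered by the induction hypothesis, and there is no cancellation in the denominator.
\end{proof}

Algorithm~\ref{alg:cr} turns such an approximation into a correctly rounded result. For $p\ge3$ and $y\ne0$, the numbers $y^-$ and $y^+$ that it computes with an FMA are the FP predecessor and successor of $y$ (the constant $u+2u^2$ is the one used in~\cite{RZBM09}).

\begin{algorithm}[H]
\caption{\textbf{--~CR-Formula}$(x)$. Computes $\RN(f(x))$.}\label{alg:cr}
\begin{algorithmic}[0]
\STATE $y\gets$ an approximation to $f(x)$ with relative error $O(u)$
\STATE \textbf{if} $y=0$ \textbf{then return} $0$
\LOOP
\STATE $y^\pm\gets\RN\bigl(y\pm(u+2u^2)|y|\bigr)$
\STATE $s^\pm\gets$ the exact sign of $2f(x)-y-y^\pm$
\STATE \textbf{if} $s^+>0$ \textbf{then} $y\gets y^+$
\STATE \textbf{else if} $s^-<0$ \textbf{then} $y\gets y^-$
\STATE \textbf{else if} $s^+=0$ \textbf{then return} $\RN(\frac12y+\frac12y^+)$
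\STATE \textbf{else if} $s^-=0$ \textbf{then return} $\RN(\frac12y+\frac12y^-)$
\STATE \textbf{else return} $y$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Algorithm~\ref{alg:cr} stops when $f(x)$ lies between the two midpoints adjacent to $y$, and it then returns $\RN(f(x))$. The initial $y$ is a bounded number of FP numbers away from $f(x)$, so the loop runs a bounded number of times. It remains to obtain the initial approximation and the signs. If the constants are rational, Lemma~\ref{lem:accurate} provides both, on the whole domain.

Assume now that the constants are real and that $f$ is not identically zero. Choose a sub-box on which the expression of $f$ is regular, and on which neither $f$ nor any coordinate vanishes. By compactness, evaluating this expression with rounded constants has relative error $O(u)$ there. Since $f$ is semialgebraic, the sign of $f(x)-m$ is determined by the signs of finitely many real polynomials $P(x,m)$, which do not depend on $p$.

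We replace the real coefficients by short integer ones, using a classical argument from linear programming (compare~\cite{FT87}). The inputs and the midpoints $m$ that occur are bounded multiples of $2^{-p-C}$, for a constant $C$. So, up to a common positive factor, $P(x,m)=\sum_\alpha c_\alpha v_\alpha$, where $v$ ranges over a finite set of integer vectors of fixed dimension with $O(p)$-bit entries. For each $v$, impose the constraint $\sum_\alpha c'_\alpha v_\alpha\ge1$, $=0$, or $\le-1$, according to the sign of $\sum_\alpha c_\alpha v_\alpha$. A large multiple of $(c_\alpha)$ satisfies this system. Cramer's rule, applied to the equations of a minimal face, gives a rational solution with $O(p)$-bit numerators and denominators. Clearing denominators gives an integer solution with $O(p)$-bit entries.

Each such entry is a sum of a bounded number of FP constants. Regarding these constants as additional variables, we obtain the sign of $P(x,m)$, for $m=(y+y^\pm)/2$, from the polynomial case of Lemma~\ref{lem:accurate}.
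\end{proof}

\section*{Conclusion}

We have characterized the analytic functions that high-level algorithms without tables can round correctly on some box at a cost independent of the precision. Depending on whether division and square root are available, they are, on some box, the polynomials, the rational functions, or the formulas with square roots. For any other analytic function, bounded cost requires tables of exponential size, even if only a fixed fraction of the bits must be correct.

The result is asymptotic. The proof gives no explicit value for the constant $c$ of Theorem~\ref{th:lower}, and no operation count for a fixed format such as binary64. It also leaves open how fast the cost must grow in the absence of tables, and whether bitwise instructions on significands would change the classification.

\begin{thebibliography}{99}

\bibitem{BL07} V.~Bergelson and A.~Leibman. Distribution of values of bounded generalized polynomials. \emph{Acta Math.}, 198:155--230, 2007.

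\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BMST97} N.~H.~Bshouty, Y.~Mansour, B.~Schieber, and P.~Tiwari. A tight bound for approximating the square root. \emph{Inform. Process. Lett.}, 63:211--213, 1997.

\bibitem{CCW99} A.~Carbery, M.~Christ, and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.

\bibitem{DDH06} J.~Demmel, I.~Dumitriu, and O.~Holtz. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350, 2005.

\bibitem{FT87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7:49--65, 1987.

\bibitem{Fra09} N.~Frantzikinakis. Equidistribution of sparse sequences on nilmanifolds. \emph{J. Anal. Math.}, 109:353--395, 2009.

\bibitem{Gol98} R.~Goldblatt. \emph{Lectures on the Hyperreals}. Springer, 1998.

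\bibitem{GMO26} S.~Graillat, J.-M.~Muller, and T.~Ogita. Computing $ab+cd$ and other expressions with correct rounding in binary floating-point arithmetic. arXiv:2611.30415, 2026.

\bibitem{GT10} B.~Green and T.~Tao. An arithmetic regularity lemma, an associated counting lemma, and applications. In \emph{An Irregular Mind}, pages 261--334. Springer, 2010.

\bibitem{GT12} B.~Green and T.~Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. \emph{Ann. of Math.}, 175:465--540, 2012. arXiv:0709.3562.

\bibitem{MST89} Y.~Mansour, B.~Schieber, and P.~Tiwari. The complexity of approximating the square root. In \emph{Proc. 30th IEEE Symposium on Foundations of Computer Science}, 1989.

\bibitem{Muller16} J.-M.~Muller. \emph{Elementary Functions: Algorithms and Implementation}. Birkh\"auser, 3rd edition, 2016.

\bibitem{Priest92} D.~M.~Priest. \emph{On Properties of Floating Point Arithmetics: Numerical Stability and the Cost of Accurate Computations}. PhD thesis, University of California, Berkeley, 1992.

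\bibitem{RZBM09} S.~M.~Rump, P.~Zimmermann, S.~Boldo, and G.~Melquiond. Computing predecessor and successor in rounding to nearest. \emph{BIT}, 49:419--431, 2009.

\bibitem{She97} J.~R.~Shewchuk. Adaptive precision floating-point arithmetic and fast robust geometric predicates. \emph{Discrete Comput. Geom.}, 18:305--363, 1997.

\end{thebibliography}

\end{document}
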